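# Polynomial-time completion of neighborhoods in a Gaussian graph with strong edges from a random fraction of pre-identified edges

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study how pre-identified edges change the computational cost of estimating a graphical model. Consider a Gaussian graphical model with $p$ variables and maximum degree $d$, in which every edge has partial correlation at least $\kappa$ in absolute value. Suppose that each edge is pre-identified independently with probability $q$. For fixed $q$, $\kappa$ and $\delta$, we show that the neighborhood of any given variable can be recovered exactly, with probability $1-\delta$, in polynomial time from $O(d\log d+\log p)$ observations. The exponent of the polynomial does not depend on $d$, and no condition number or incoherence assumption is made. The whole graph can be recovered with probability $1-1/p$ from $O(d\log p)$ observations in time $p^{O(\sqrt{\log p})}$. Among procedures that test partial correlations to a fixed accuracy on at most $p^{1/3}$ variables at a time, this exponent has the optimal order when $\sqrt{\log p}\le d\le p^{1/4}$. Without pre-identified edges, such procedures need an exponent of order $d$. We give related results for linear structural equation models with weak edges and for discrete models with strong edges.

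*Keywords:* Computational complexity; Concentration matrix; Condition number; Gaussian graphical models; Partially identified graph.

## 1. INTRODUCTION

A gene regulatory network is seldom estimated in complete ignorance, because databases already list some of its edges. Yu *and others* (2015) call the recovery of the remaining edges the statistical completion of a partially identified graph. Their SCPG method leaves the known edges unpenalized in the joint regression of Peng *and others* (2009). They prove, in a simplified model, that this does not decrease the asymptotic true negative probability, and they report gains in simulations where a random 10% or 30% of the edges is known. Behind their study is a broader question: does such a fraction make the rest of the network fundamentally easier to find?

Let $X=(X_1,\ldots,X_p)^{\rm T}$ be Gaussian with mean 0, covariance matrix $\Sigma$ and concentration matrix $\Omega=\Sigma^{-1}=(\sigma^{ij})$. The partial correlations are $\rho^{ij}=-\sigma^{ij}/\sqrt{\sigma^{ii}\sigma^{jj}}$, and the graph $G=(V,E)$ joins the pairs with $\rho^{ij}\ne0$. Let $d$ bound the degrees, and suppose that $|\rho^{ij}|\ge\kappa$ on the edges.

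Guarantees for $\ell_1$ methods, such as those of Meinshausen and Bühlmann (2006) and Cai *and others* (2011), require further eigenvalue, norm or incoherence conditions. Misra *and others* (2020) show that these conditions are statistically unnecessary, since $O(\kappa^{-2}d\log p)$ observations always suffice. Their method searches over neighborhoods and takes time $p^{O(d)}$. Kelner *and others* (2020) obtain polynomial time for attractive and walk-summable models. For general models, matching this sample size in polynomial time remains open (Shen *and others*, 2026). Kelner *and others* (2024) give low-degree evidence that efficient methods need nearly $d^2$ observations, even for one hidden clique with strong edges. Efficient estimation is possible from a trajectory of Glauber dynamics (Shen *and others*, 2026), but expression studies usually provide independent observations.

Prior information has mainly been used to modify penalized regressions (Yu *and others*, 2015; Bu and Lederer, 2017; Mapelli *and others*, 2026). It may seem unable to remove the computational obstacle. If a fraction $q$ of the edges is known, a vertex of degree $d$ still has about $(1-q)d$ unknown neighbors.

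In this paper, we show that a *random* fraction does remove the obstacle when $\kappa$ is fixed. Positive definiteness prevents a vertex from having $\kappa^{-2}$ mutually non-adjacent neighbors, so a large neighborhood contains many edges. The known ones among them locate all but a bounded expected number of the unknown neighbors. For fixed $q$, $\kappa$ and error probability, this gives polynomial-time recovery of each neighborhood, with a sample size nearly linear in $d$. To our knowledge, no earlier guarantee from independent observations does this for all models with edge strength $\kappa$.

The paper is organized as follows. Section 2 describes the procedure. Section 3 bounds its error probability and cost, and gives a lower bound for test-based procedures. Section 4 treats weak edges and discrete data, and Section 5 concludes. The longer proofs are in the appendices.

## 2. COMPLETION PROCEDURE FOR PARTIALLY IDENTIFIED GRAPH

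We observe $n$ independent copies of $X$ and a set $\mathcal K$ of pre-identified edges that is independent of them. A *$q$-sample* of $E$ includes each edge independently with probability $q$. Unless stated otherwise,
$$p\ge5,\qquad 1\le d<p,\qquad q,\kappa\in(0,1),\qquad \delta\in(0,1/4].$$
The letters $C$ and $c$ denote positive absolute constants, and time is counted in operations on real numbers.

Write $N(i)$ for the neighbors of $i$ in $G$. For $S\subseteq V$, let $\mathcal K[S]$ consist of $S$ and all vertices joined to $S$ by an edge of $\mathcal K$. For $i,j\in S$, let $\rho_S^{ij}$ be the partial correlation of $X_i$ and $X_j$ given the other variables in $S$. Its sample version $\hat\rho_S^{ij}$ is computed from the uncentered second moments.

Given $\alpha\ge1$, define
$$
a=\frac{\alpha}{q},\quad m=\Big\lceil a\log\frac{4d}{\delta}\Big\rceil,\quad
\ell=\Big\lceil12a\log(2a)+4\sqrt{a\log(4/\delta)}\Big\rceil,\quad L=\min(d,2\ell). \tag{2.1}
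$$
For Gaussian data we take $\alpha=\kappa^{-2}$ and estimate $N(i)$ by the following steps.

- Step 1: Scan the $\mathcal K$-neighbors of $i$ in a uniformly random order. Keep a vertex if no edge of $\mathcal K$ joins it to a vertex kept earlier. Let $T$ be the kept set. If $|T|>m$, return the empty set.

- Step 2: Form the candidate sets
$$A=\{i\}\cup\mathcal K[T\cup\{v_1,\ldots,v_L\}],\qquad (v_1,\ldots,v_L)\in V^L.$$

- Step 3: Accept a candidate $A$ if $|\hat\rho^{ij}_{A\cup A'}|<\kappa/2$ for every candidate $A'$ and every $j\in A'\setminus A$.

- Step 4: For the first accepted $A$, return $\hat N(i)=\{j\in A\setminus\{i\}:|\hat\rho_A^{ij}|\ge\kappa/2\}$. If no candidate is accepted, return the empty set.

Steps 3 and 4 follow the support testing idea of Misra *and others* (2020), whose candidates are all sets of $d$ vertices. The new ingredient is the short list produced by Steps 1 and 2.

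## 3. ERROR PROBABILITIES AND COMPUTATIONAL COST

We first record the constraint that positive definiteness places on a neighborhood. It is the orthogonality argument used by Lovász (1979) to bound independence numbers. Put $N_\kappa(i)=\{j\ne i:|\rho^{ij}|\ge\kappa\}$.

**Lemma 3.1** Every independent set of $G$ contained in $N_\kappa(i)$ has fewer than $\kappa^{-2}$ vertices.

*Proof.* Rescale $\Omega$ to have unit diagonal. If $I$ is such a set, the principal submatrix on $\{i\}\cup I$ has determinant $1-\sum_{j\in I}(\rho^{ij})^2$, which must be positive. □

The next lemma concerns graphs only. Its essential feature is that the bound in (a), and the bound $2\ell$ on $L$, do not involve the degree.

**Lemma 3.2** Let $G$ have maximum degree at most $d$, and let $N\subseteq N(i)$ contain no independent set of more than $\alpha$ vertices. Let $\mathcal K$ be a $q$-sample of $E$. Obtain $T$ by applying the scan in Step 1 to the $\mathcal K$-neighbors of $i$ that lie in $N$. Then:

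(a) $\mathrm E\,|N\setminus\mathcal K[T]|\le\alpha/q^2$.

(b) With probability at least $1-3\delta/4$, we have $|T|\le m$ and $N\subseteq\mathcal K[T\cup W]$ for some set $W$ with $|W|\le L$.

*Proof.* See Appendix A.1. □

Together, the two lemmas give our main result.

**Theorem 3.3** Let $\Omega$ be any positive definite matrix whose graph has maximum degree at most $d$, with $|\rho^{ij}|\ge\kappa$ on every edge. Let $\mathcal K$ be a $q$-sample of $E$, and define $m$ and $L$ by (2.1) with $\alpha=\kappa^{-2}$. If
$$n\ge C\{d(m+L)+\kappa^{-2}L\log p\}, \tag{3.1}$$
then, for every $i$,
$$\mathrm P\{\hat N(i)=N(i)\}\ge1-\delta .$$
The procedure takes time $p^{2L}\,\mathrm{poly}(n,p)$. In particular, for fixed $q$ and $\kappa$:

(a) For fixed $\delta$, it needs $O(d\log d+\log p)$ observations and polynomial time, uniformly in $d$.

(b) With $\delta=p^{-2}$, it recovers all of $G$ with probability at least $1-1/p$ from $O(d\log p)$ observations, in time $p^{O(\min\{d,\sqrt{\log p}\})}$.

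*Proof.* See Appendix A.2. □

The probabilities are over the observations, the set $\mathcal K$ and the random order. The matrix $\Omega$ is fixed and may be arbitrarily close to singular.

Databases favor well-studied genes and contain false edges. Both can be allowed, at the price of a quadratic term in the sample size.

**Corollary 3.4** Let $G$ have maximum degree at most $d$. Let $\mathcal K$ be a random graph of maximum degree at most $D$, independent of the observations. Suppose that it contains a $q$-sample of $E$ and every edge with $|\rho^{ij}|<\kappa$; its other edges are arbitrary. Replace Step 1 by taking $T$ to be all $\mathcal K$-neighbors of $i$. If
$$n\ge C\big[D^2+DL+\kappa^{-2}\{L\log p+\log(1/\delta)\}\big],$$
then $N_\kappa(i)\subseteq\hat N(i)\subseteq N(i)$ with probability at least $1-\delta$. The time bound is unchanged.

*Proof.* See Appendix A.2. □

We next ask whether the exponent must grow as $\delta$ decreases. A procedure is *test-based*, with span $s$ and accuracy $\tau$, if it is given $\mathcal K$ and otherwise learns about the distribution only by requesting values $\rho_S^{jk}$ with $|S|\le s$. Requests may be adaptive and randomized. Each answer may be wrong by at most $\tau$, and the procedure must meet its guarantee for all such answers. This is the kind of access used by the PC algorithm (Kalisch and Bühlmann, 2007). The proof of Theorem 3.3 shows that Steps 1–4 are test-based for any $\tau<\kappa/2$, with span $1+(d+1)(m+2L)$.

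**Theorem 3.5** Let $q\in[0,1)$ and $h=\lceil1/\tau\rceil$. Let $t$ be an integer with
$$h<t\le\min(d,p-2)\qquad\text{and}\qquad(1-q)^{t(t+1)/2}\ge4\delta .$$
Suppose that a test-based procedure with span $s$ and accuracy $\tau$ makes at most $Q$ requests. Suppose also that, given a $q$-sample, it recovers $N(i)$ with probability at least $1-\delta$ for every $\Omega$ in Theorem 3.3. Then
$$Q\ge\frac12\Big(\frac{p-1}{st}\Big)^{t-h}.$$

*Proof.* See Appendix A.3. □

For example, fix $\kappa$ and $\tau<\kappa/2$, and let $s=p^{1/3}$ and $2h\le d\le p^{1/4}$. With $q=0$ we may take $t=d$, so $p^{\Omega(d)}$ requests are needed even for $\delta=1/4$. With any fixed $q>0$, polynomially many suffice for that $\delta$. For fixed $q>0$ and recovery of the whole graph with probability $1-1/p$, the optimal number of requests is
$$p^{\Theta(\min\{d,\sqrt{\log p}\})}.$$

## 4. EXTENSIONS TO WEAK EDGES AND DISCRETE DATA

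The exponent in Theorem 3.3 improves on $d$ only when $d$ is large compared with $1/(q\kappa^2)$. For an important class of models, the dependence on edge strength can be made much milder.

Call $\Omega$ *clique-normalizable* on a graph $G$ if $\Omega=\sum_H\Omega_H$, where $H$ ranges over the cliques of $G$ and each $\Omega_H$ is positive semidefinite and zero outside $H\times H$. Here $G$ may include pairs with zero partial correlation.

Every linear structural equation model with independent Gaussian errors has this property on its moral graph, because each equation contributes a rank-one term on a gene and its regulators. Decomposable models (Agler *and others*, 1988) and walk-summable models (Malioutov *and others*, 2006) also have it.

Fix an accuracy $\varepsilon\in(0,1)$. Let $\eta=c_0\varepsilon$ for a small absolute constant $c_0$, and put
$$\lambda=\frac{\eta}{d+1},\qquad L'=\Big\lceil\frac2q+\sqrt{\frac2q\log\frac{8}{\eta\delta}}\Big\rceil .$$
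Let $B(v)$ be the set of vertices within $\mathcal K$-distance two of $v$. A linear form in $X$ is *admissible for $i$* if its coefficient on $X_i$ is one and its support lies in a set of the form
$$B(i)\cup B(v_1)\cup\cdots\cup B(v_{L'-1}). \tag{4.1}$$
Split the observations into halves, and let $\|\cdot\|_n$ be the root mean square over the first half.

- Step 1′: Set $F^{(0)}=0$ and $P^{(0)}=0$. For $k=1,\ldots,\lceil1/\lambda\rceil$, put $\gamma_k=2/(k+1)$ and
$$F^{(k)}=(1-\gamma_k)F^{(k-1)}+\gamma_kU,\qquad P^{(k)}=(1-\gamma_k)P^{(k-1)}+\gamma_k\|U\|_n^2 .$$
Here $U$ is the admissible form that minimizes $J_k=\|F^{(k)}\|_n^2+\lambda P^{(k)}$. Write the last iterate as $F_i=\sum_jf_{ij}X_j$.

- Step 2′: Let $s_{ij}$ be the mean of $F_iF_j$ over the second half, and set
$$\tilde\rho^{ij}=\frac{s_{ij}-f_{ij}s_{jj}-f_{ji}s_{ii}}{\sqrt{s_{ii}s_{jj}}}.$$

Step 1′ is a relaxed greedy algorithm (Barron *and others*, 2008), and each iteration solves one least squares problem for each set (4.1). Step 2′ is the bias correction of Liu (2013).

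**Theorem 4.1** Let $\Omega$ be positive definite and clique-normalizable on a graph $G$ of maximum degree at most $d$. Let $\mathcal K$ have maximum degree at most $D$ and contain a $q$-sample of the edges of $G$. If
$$n\ge Cd\,\varepsilon^{-2}\{L'(D^2+\log p)+\log(1/\delta)\},$$
then $\mathrm P(|\tilde\rho^{ij}-\rho^{ij}|\le\varepsilon)\ge1-\delta$ for every $i\neq j$. All the estimates are computed in time $p^{L'}\mathrm{poly}(n,p)$.

*Proof.* See Appendix B. □

No minimum edge strength is assumed here. For fixed $q$ and $\delta$, the exponent grows only like $\sqrt{\log(1/\varepsilon)}$.

Lemma 3.2 also applies beyond Gaussian data. General discrete models can be estimated in time $p^{O(d)}$ (Bresler *and others*, 2013). They include sparse parities with noise, for which an exponent of order $d$ is believed necessary (Klivans and Meka, 2017). Gaitonde *and others* (2025) avoid this obstacle by observing dynamics. Pre-identified edges offer another way to avoid it.

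**Theorem 4.2** Let $X$ have a strictly positive distribution on $\{1,\ldots,k\}^p$, with a conditional independence graph of maximum degree at most $d$. Suppose that every edge has conditional mutual information $I(X_i;X_j\mid X_{V\setminus\{i,j\}})\ge\mu$, where $0<\mu\le\log k$. Define $m$ and $L$ by (2.1) with $\alpha=(\log k)/\mu$. Given a $q$-sample of the edges and
$$n\ge Ck^{4(d+1)}\mu^{-4}\{d\log(kp)+\log(1/\delta)\}$$
observations, each $N(i)$ can be recovered with probability at least $1-\delta$ in time $p^L\{9(m+L)\}^d\,\mathrm{poly}(n,p)$.

*Proof.* See Appendix C. □

For fixed $q$, $k$, $\mu$ and $\delta$, the sample size and time are polynomial in $p$ whenever $d=O(\log p/\log\log p)$. This class includes parities of that size with a fixed noise rate in $(0,1/2)$.

## 5. CONCLUSION

A random fraction of known edges carries information about many more edges than it contains. In a Gaussian model with a fixed minimum edge strength, it reduces the search for a neighborhood to polynomial size at any fixed error probability, whatever the degree and condition number. The useful information lies in the known edges *among* the neighbors of a gene. This suggests that completion methods should relax the penalty along short known paths, as well as on the known edges.

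The results have three limitations. First, the exponents are large at the values of $q$ used by Yu *and others* (2015), so the procedures show what is possible and are not yet practical tools. Second, Theorem 3.5 concerns test-based procedures only, and it does not determine the best dependence on $q$ and $\kappa$. Third, the problem of efficient estimation without pre-identified edges is not settled here.

## APPENDIX A. PROOFS FOR SECTION 3

### A.1 *Proof of Lemma 3.2*

A random greedy scan is known to leave a sparse residual graph (Blelloch *and others*, 2012). We show that the bound on independent sets forces the residual set itself to be small.

*The scan as a Markov chain.* Give the vertices $v\in N$ independent exponential clocks of rate one. Declare $\{i,v\}\in\mathcal K$ if the clock of $v$ rings by time $u=-\log(1-q)\ge q$. This gives these edges their correct law, and the ringing order is uniform. The edges inside $N$ are sampled independently of the clocks.

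Start with $R_0=N$. When the clock of a vertex $v$ in the current set rings, examine the edges from $v$ to that set. Then remove $v$ and its $\mathcal K$-neighbors. Continue until the set is empty, and let $R_t$ be the set at time $t$. The vertices that trigger a removal by time $u$ form $T$, and $R_u=N\setminus\mathcal K[T]$.

Every examined edge has a removed endpoint. Given the past, the edges inside $R_t$ therefore still belong to $\mathcal K$ independently with probability $q$. By lack of memory, $(R_t)$ is a Markov chain, and the next triggering vertex is uniform on the current set.

By Turán's theorem, a graph with $r$ vertices and average degree $\bar d$ has an independent set of size at least $r/(\bar d+1)$. Thus, from a state of size $r$, the expected number of vertices removed at the next jump is
$$1+q\bar d\ge q(\bar d+1)\ge qr/\alpha=r/a. \tag{A.1}$$
The expected size after $m$ jumps is at most $d(1-1/a)^m\le\delta/4$. Hence $\mathrm P(|T|>m)\le\delta/4$.

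*The size of the residual set.* Jumps occur at rate $|R_t|$. By (A.1), the function $g(t)=\mathrm E|R_t|$ satisfies
$$g'(t)\le-\mathrm E|R_t|^2/a\le-g(t)^2/a .$$
It follows that $g(t)\le a/t$, from any initial state. Taking $t=u$ proves (a).

Put $y=\log(4/\delta)$ and $b=\lceil y\rceil\le2y$, and divide $[0,u]$ into $b$ equal intervals. By Markov's inequality, each interval ends with size greater than $eab/u$ with conditional probability at most $1/e$. The size never increases, so $\mathrm P(|R_u|>eab/u)\le e^{-b}$. Since $1/u\le a$,
$$\mathrm P(|R_u|>6a^2y)\le\delta/4. \tag{A.2}$$

*Covering the residual set.* Condition on the history up to time $u$, and suppose that $r_0=|R_u|\le6a^2y$. We now use a different removal rule, for the analysis only.

In a nonempty current set of size $r$, a maximal independent set has at most $\alpha$ vertices and dominates the set. Some vertex therefore has a closed $G$-neighborhood of size at least $r/\alpha$ within the set. Select such a vertex by a fixed rule, examine its edges to the set, and remove it and its $\mathcal K$-neighbors. The number $Y$ removed stochastically dominates a $\mathrm{Bin}(\lceil r/\alpha\rceil,q)$ variable. If $r\ge\ell$, then
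$$
\mathrm E(r-Y)^\ell\le r^\ell\,\mathrm Ee^{-\ell Y/r}
\le r^\ell\exp\{-(r/a)(1-e^{-\ell/r})\}
\le r^\ell e^{-\ell/(2a)},
$$
where we used $1-e^{-x}\ge x/2$ on $[0,1]$.

Let $r_k$ be the size after $k$ selections. Since $r_k$ is non-increasing, $\mathrm E[r_k^\ell\,1\{r_k\ge\ell\}]$ contracts by the factor $e^{-\ell/(2a)}$ at each step. Hence
$$\mathrm P(r_\ell\ge\ell)\le(6a^2y)^\ell e^{-\ell^2/(2a)}.$$
Using $\log x\le\sqrt x$ and (2.1),
$$\log(6a^2y)=\log(6a^3)+\log(y/a)\le3\log(2a)+\sqrt{y/a}\le\ell/(4a).$$
So $\mathrm P(r_\ell\ge\ell)\le e^{-\ell^2/(4a)}\le\delta/4$.

When $r_\ell<\ell$, let $W$ consist of the selected vertices and those remaining. Then $|W|\le2\ell$ and $R_u\subseteq\mathcal K[W]$. If $d<2\ell$, take $W=N$ instead. Adding the three failure probabilities proves (b). □

### A.2 *Proofs of Theorem 3.3 and Corollary 3.4*

Suppose that $S\supseteq\{i\}\cup N(i)$. The concentration matrix of $X_S$ is
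$$\Omega_{SS}-\Omega_{SS^c}(\Omega_{S^cS^c})^{-1}\Omega_{S^cS}.$$
The subtracted matrix is positive semidefinite and its $i$th row is zero. So row $i$ is unchanged, and no diagonal entry increases. For $j\in S\setminus\{i\}$ this gives
$$\rho_S^{ij}=0\ \text{ if }j\notin N(i),\qquad|\rho_S^{ij}|\ge|\rho^{ij}|\ \text{ if }j\in N(i). \tag{A.3}$$

By Lemmas 3.1 and 3.2, with probability at least $1-3\delta/4$ we have $|T|\le m$ and some candidate $A^*$ contains $N(i)$. Condition on such a $\mathcal K$ and scan order. Every union of two candidates then has size at most $s=1+(d+1)(m+2L)$, and (3.1) gives $n\ge2s$.

A sample partial correlation on $|S|$ variables has the law of an ordinary uncentered sample correlation from $n-|S|+2$ observations, with population value $\rho_S^{ij}$ (Anderson, 2003, Section 4.3). Bernstein's inequality for the three second moments therefore gives
$$\mathrm P(|\hat\rho_S^{ij}-\rho_S^{ij}|\ge\kappa/2)\le6e^{-cn\kappa^2}.$$
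At most $p^{2L+1}$ pairs $(S,j)$ can occur. Since $m\ge\kappa^{-2}\log(1/\delta)$, condition (3.1) makes all these errors smaller than $\kappa/2$ with probability at least $1-\delta/4$.

On this event, $A^*$ is accepted, by (A.3). A candidate $A$ that omits some $j\in N(i)$ is rejected, because $|\hat\rho^{ij}_{A\cup A^*}|>\kappa/2$. The set used in Step 4 thus contains $N(i)$, and (A.3) gives $\hat N(i)=N(i)$.

There are at most $p^{2L}$ pairs of candidates, and each needs one matrix inversion. This gives the time bound. For (a), we have $L=O(1)$ and $m=O(\log 2d)$. For (b), we have $m=O(\log p)$ and $L=O(\min\{d,\sqrt{\log p}\})$, and we take a union bound over $i$.

For the corollary, apply Lemma 3.2 to $N=N_\kappa(i)$ and to the $q$-sample contained in $\mathcal K$, using an auxiliary random order. The set kept by that scan lies in the new $T$. So, with probability at least $1-3\delta/4$, some candidate contains $N_\kappa(i)$. Every candidate contains the weak neighbors of $i$, because they are $\mathcal K$-neighbors. The preceding argument now applies with $s=1+D^2+2L(D+1)$. It shows that the accepted set contains $N(i)$, and (A.3) gives the two inclusions. □

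### A.3 *Proof of Theorem 3.5*

We use a hidden clique, as do Kelner *and others* (2024). For a set $W\subseteq V\setminus\{i\}$ of size $t$, let
$$H=W\cup\{i\},\qquad \Omega=I+\theta\mathbf 1_H\mathbf 1_H^{\rm T},\qquad \theta=\kappa/(1-\kappa).$$
The graph is a clique on $H$, and all its edges have $|\rho^{jk}|=\kappa$.

By the Sherman–Morrison formula, the concentration matrix of $X_S$ is $I+\theta'\mathbf 1_{H\cap S}\mathbf 1_{H\cap S}^{\rm T}$, where $\theta'=\theta/(1+\theta|H\setminus S|)$. If $|W\setminus S|\ge h$, all partial correlations within $S$ have absolute value at most $\theta'\le1/h\le\tau$. Answer 0 to such requests, and answer all others exactly.

The $q$-sample is empty with probability $(1-q)^{t(t+1)/2}\ge4\delta$. Given $\mathcal K=\emptyset$, the procedure must therefore succeed with probability at least $3/4$, for every $W$.

Now choose $W$ uniformly, and fix the internal randomness of the procedure. Running it with $\mathcal K=\emptyset$ and all answers equal to 0 produces at most $Q$ sets and one output, none of which depends on $W$. The actual run is the same unless one of these sets $S$ has $|S\cap W|\ge t-h$. For each $S$, this has probability at most $\{st/(p-1)\}^{t-h}$. Averaging over the internal randomness gives
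$$\frac34\le Q\Big(\frac{st}{p-1}\Big)^{t-h}+\binom{p-1}{t}^{-1}.$$
The last term is at most $1/4$, and the result follows. □

## APPENDIX B. PROOF OF THEOREM 4.1

The estimator is invariant under rescaling of the variables, so assume that $\sigma^{ii}=1$ for all $i$. Write $\|F\|^2=\mathrm EF^2$, where the expectation is over a fresh observation. Put $Z=\Omega X$, so that $\mathrm E(XZ^{\rm T})=I$ and $\mathrm E(ZZ^{\rm T})=\Omega$. We take $c_0\le1/2$.

*Most cliques are covered.* Let $\mathcal K_0\subseteq\mathcal K$ be the $q$-sample. Call a clique $H$ *bad* if it has $b=L'+1$ vertices at pairwise distance at least three in the restriction of $\mathcal K_0$ to $H$, and *good* otherwise.

If $H$ is good and $i\in H$, extend $\{i\}$ to a maximal subset of $H$ with these pairwise distances. It has at most $L'$ vertices, and their balls of radius two cover $H$. So $H$ lies in a set of the form (4.1).

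For $b$ given vertices to make $H$ bad, there must be no sampled edge among them. Each other vertex of $H$ must also have at most one sampled edge to them. Since $qL'\ge2$, the latter event has probability
$$(1-q)^{L'}(1+qL')\le3e^{-2}<1/2,$$
independently for each vertex. With $t=|H|\ge b$,
$$
\mathrm P(H\text{ is bad})\le\binom tb2^{-(t-b)}e^{-qbL'/2}\le2^be^{-qbL'/2}
\le\exp\Big\{-\frac q2\Big(L'-\frac2q\Big)^2\Big\}\le\frac{\eta\delta}{8}.
$$
Put $w_H=(\Omega_H)_{ii}$, so that $\sum_Hw_H=1$, and let $\beta$ be the total weight of the bad cliques. By Markov's inequality, $\beta\le\eta$ with probability at least $1-\delta/8$. Condition on such a pair $(\mathcal K_0,\mathcal K)$.

*A comparison form.* For each good clique with $w_H>0$, the form $U_H=(\Omega_HX)_i/w_H$ is admissible for $i$. With sums running over these cliques, define
$$\theta_H=\frac{w_H}{1-\beta},\qquad \Omega'=\sum_H\Omega_H,\qquad F^*=\sum_H\theta_HU_H=\frac{(\Omega'X)_i}{1-\beta}.$$
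Since $0\preceq\Omega'\preceq\Omega$, we have $\Omega'\Sigma\Omega'\preceq\Omega'$. As $\Omega'$ is supported on $\{i\}\cup N(i)$, we also have $\mathrm{tr}(\Omega'\Sigma)\le\mathrm{rank}(\Omega')\le d+1$. Finally, $(\Omega_H\Sigma\Omega_H)_{ii}\le w_H\,\mathrm{tr}(\Omega_H\Sigma)$. Therefore
$$\|F^*\|^2\le\frac1{1-\beta}\le1+2\eta,\qquad\sum_H\theta_H\|U_H\|^2\le\frac{\mathrm{tr}(\Omega'\Sigma)}{1-\beta}\le2(d+1). \tag{B.1}$$

*Empirical and population norms.* We use the matrix deviation inequality of Liaw *and others* (2017). Let $\Gamma$ be a standard Gaussian matrix with $\nu$ rows, and let $\mathcal B$ be a symmetric subset of the unit ball with Gaussian width $w$. With probability at least $1-2e^{-x^2}$,
$$\sup_{z\in\mathcal B}\big|\|\Gamma z\|_2-\sqrt\nu\|z\|_2\big|\le C(w+x).$$
Identify a form $f^{\rm T}X$ with the vector $\Sigma^{1/2}f$. Let $\mathcal B$ be the convex hull of the forms of variance at most one that are supported in a set (4.1). There are at most $p^{L'}$ such sets, each of size at most $L'(D^2+1)$, so
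$$w\le\sqrt{L'(D^2+1)}+\sqrt{2L'\log p}.$$
Put $\zeta=\eta/(2\sqrt{d+1})$. By homogeneity and the assumption on $n$, with probability at least $1-\delta/8$ every convex combination $F=\sum_r\theta_rU_r$ of admissible forms satisfies
$$\big|\|F\|_n-\|F\|\big|\le\zeta\sum_r\theta_r\|U_r\|\le\zeta\Big(\sum_r\theta_r\|U_r\|^2\Big)^{1/2}. \tag{B.2}$$
In particular, $\|U\|/2\le\|U\|_n\le3\|U\|/2$ for every admissible $U$. Together with (B.1), this gives
$$M:=\sum_H\theta_H\|U_H\|_n^2\le5(d+1),\qquad J^*:=\|F^*\|_n^2+\lambda M\le1+C\eta .$$

*The greedy iteration.* The minimum defining $J_k$ is at most the average over $U=U_H$ with weights $\theta_H$. Expanding the square and using convexity,
$$J_k\le(1-\gamma_k)J_{k-1}+\gamma_kJ^*+\gamma_k^2M .$$
Since $\gamma_1=1$, induction gives $J_k\le J^*+4M/(k+1)$. The last iterate thus has objective value $J\le J^*+20\eta$.

Let $P$ be the last value of $P^{(k)}$. By (B.2),
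$$\|F_i\|\le\|F_i\|_n+2\zeta\sqrt P=\|F_i\|_n+\sqrt{\eta\lambda P}.$$
The Cauchy–Schwarz inequality then gives $\|F_i\|^2\le(1+\eta)J\le1+C\eta$. The form $\Delta_i=F_i-Z_i$ does not involve $X_i$, so it is uncorrelated with $Z_i$. Hence
$$\|\Delta_i\|^2=\|F_i\|^2-1\le C\eta. \tag{B.3}$$

*Bias correction.* With probability at least $1-\delta/2$, (B.3) holds for both $i$ and $j$. Since $\mathrm E(F_iZ_j)=f_{ij}$, expanding $\mathrm E(\Delta_i\Delta_j)$ gives
$$\rho^{ij}=\mathrm E(F_iF_j)-f_{ij}-f_{ji}-\mathrm E(\Delta_i\Delta_j).$$
The last term is at most $C\eta$ in absolute value. Also $|f_{ij}|\le\|F_i\|$ and $|f_{ji}|\le\|F_j\|$.

Given the first half of the sample and $\mathcal K$, Bernstein's inequality shows that $s_{ii}$, $s_{jj}$ and $s_{ij}$ are all within $\eta$ of their means with probability at least $1-\delta/2$. Then $s_{ii}$ and $s_{jj}$ are within $C\eta$ of 1. For small enough $c_0$, we conclude that $|\tilde\rho^{ij}-\rho^{ij}|\le C\eta\le\varepsilon$. The time bound follows by counting the least squares problems. □

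## APPENDIX C. PROOF OF THEOREM 4.2

Strict positivity implies the global Markov property. Let $j_1,\ldots,j_r$ be pairwise non-adjacent neighbors of $i$, and let $Y$ collect all variables other than these and $X_i$. The $X_{j_b}$ are independent given $(X_i,Y)$. Writing $\mathsf H$ for entropy,
$$
\mu\le\mathsf H(X_{j_b}\mid Y,(X_{j_l})_{l\ne b})-\mathsf H(X_{j_b}\mid Y,X_i)
\le I(X_i;X_{j_b}\mid Y,(X_{j_l})_{l<b}).
$$
Summing over $b$ and using the chain rule gives $r\mu\le\log k$. Lemma 3.2 therefore applies with $N=N(i)$. With probability at least $1-3\delta/4$, Steps 1 and 2 produce a candidate that contains $N(i)$.

List all subsets $S$ of the candidates with $i\notin S$ and $|S|\le d$. Each candidate has at most $3d(m+L)$ vertices, so the list has at most $p^L\{9(m+L)\}^d$ members. Compute the plug-in estimate of $\mathsf H(X_i\mid X_S)$ for each. Return a smallest $S$ whose estimate is within $\mu/2$ of the minimum.

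Put $x=\{\mu/(10k^{d+1})\}^2$. By Hoeffding's inequality and the assumption on $n$, with probability at least $1-\delta/4$ every cell frequency of every set of at most $d+1$ variables is within $x$ of its probability. Changing $z\in[0,1]$ by at most $x$ changes $z\log z$ by at most $\sqrt x$. Every estimated conditional entropy then has error at most $2k^{d+1}\sqrt x=\mu/5$.

Let $h^*=\mathsf H(X_i\mid X_{V\setminus\{i\}})$. The true value of $\mathsf H(X_i\mid X_S)$ equals $h^*$ if $S\supseteq N(i)$, and is at least $h^*+\mu$ otherwise. So the estimate for $N(i)$ is within $2\mu/5$ of the minimum, while the estimate for any set omitting a neighbor exceeds the minimum by at least $3\mu/5$. The smallest qualifying set is $N(i)$. □

## REFERENCES

Agler, J., Helton, J. W., McCullough, S. and Rodman, L. (1988). Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra and its Applications* **107**, 101–149.

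Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd edition. Wiley.

Barron, A. R., Cohen, A., Dahmen, W. and DeVore, R. A. (2008). Approximation and learning by greedy algorithms. *Annals of Statistics* **36**, 64–94.

Blelloch, G. E., Fineman, J. T. and Shun, J. (2012). Greedy sequential maximal independent set and matching are parallel on average. *Symposium on Parallelism in Algorithms and Architectures*.

Bresler, G., Mossel, E. and Sly, A. (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM Journal on Computing* **42**, 563–578.

Bu, Y. and Lederer, J. (2017). Integrating additional knowledge into estimation of graphical models. arXiv:1704.02739.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association* **106**, 594–607.

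Gaitonde, J., Moitra, A. and Mossel, E. (2025). Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. *Symposium on Theory of Computing*.

Kalisch, M. and Bühlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *Journal of Machine Learning Research* **8**, 613–636.

Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *Advances in Neural Information Processing Systems* **33**.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *Conference on Learning Theory*.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *Symposium on Foundations of Computer Science*.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics **2169**. Springer.

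Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Annals of Statistics* **41**, 2948–2978.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* **25**, 1–7.

Malioutov, D. M., Johnson, J. K. and Willsky, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research* **7**, 2031–2064.

Mapelli, A., Massi, M. C., Cuccuru, G., Di Angelantonio, E. and Ieva, F. (2026). Prior-informed conditional Gaussian graphical models: an application to protein interaction network reconstruction. arXiv:2606.31805.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. *Annals of Statistics* **34**, 1436–1462.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *Conference on Learning Theory*. arXiv:1703.04886.

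Peng, J., Wang, P., Zhou, N. and Zhu, J. (2009). Partial correlation estimation by joint sparse regression models. *Journal of the American Statistical Association* **104**, 735–746.

Shen, E., Wu, T., Majid, M. and Moitra, A. (2026). Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230.

Yu, D., Son, W., Lim, J. and Xiao, G. (2015). Statistical completion of a partially identified graph with applications for the estimation of gene regulatory networks. *Biostatistics* **16**, 670–685.
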